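# The Square-Root Price of Time-Varying Side Observations in Gaussian Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Atsidakou, Papadigenopoulos, Caramanis, Sanghavi and Shakkottai gave an LP lower bound for Gaussian bandits with a fixed side information matrix, and a policy that tracks it up to a constant factor. We determine how much of this guarantee survives when the noise of the side observations changes over time, with each change announced as it happens. Let $G$ be the factor by which the side observations of suboptimal arms reduce the LP value. If the horizon is known, then on every instance the best achievable ratio to the instance-optimal regret lies between $\sqrt{G/2}-1/2$ and $\sqrt{2G}$. Both ends are attained up to additive constants. If the horizon is unknown, the best ratio is exactly $G$. In both cases, asymptotic optimality is possible only when $G=1$.

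## 1 Introduction

A bandit player pays for information with regret, and the feedback structure sets the price. Under bandit feedback, each suboptimal arm must be played on the order of $\log T$ times [LR85]. With side observations [MS11], the player can learn about one arm by playing another, which may be far cheaper.

Wu, György and Szepesvári [WGS15] described such feedback by a matrix of Gaussian noise levels. For an arbitrary matrix, Atsidakou et al. [APC+22] bounded the regret of every consistent policy from below by a linear program (LP). They also gave a policy that follows the LP solution and loses a constant factor.

These results assume that the matrix never changes. Yet the amount that one user or product reveals about another can vary over time. The estimator of [APC+22] handles any variance that is known before the sample is drawn. One might therefore expect the optimality guarantee to extend as well, perhaps with a worse constant.

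It does not, and the reason is that samples keep their value. Suppose that one arm currently reveals all the others with moderate noise. The player could buy, right now, all the information needed for the rest of the game. If the channel later improves, this purchase was wasteful. If the player waits and the channel deteriorates, every arm must be explored separately. We quantify this dilemma for every instance.

### 1.1 Our Contributions

We let the off-diagonal noise levels vary above their nominal values. The optimal arm is unique, and each arm observes itself with fixed finite noise. The *price* of an instance is the best worst-case ratio between the regret of a consistent policy and that of the best consistent policy tailored to the sequence of matrices.

**A square-root law.** When the horizon is known, the price of every instance satisfies
$$\sqrt{G/2}-\tfrac12\;\le\;\rho\;\le\;\sqrt{2G}.$$
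One policy achieves the upper bound for all mean vectors. A single change of the matrix already forces a ratio of $(\sqrt G-1)/2$, and a ratio strictly above one whenever $G>1$. Since $G$ is unbounded even with three arms, no constant-factor guarantee is possible.

**Sharp constants.** If the optimal arm observes all arms but one, the price is at most $\sqrt{G/2}+1$. There are also instances with one revealing arm whose price is at least $\sqrt{2G}-5$. Thus neither leading constant can be improved.

**Unknown horizon and bounded fluctuations.** For policies that do not know the horizon, as in [APC+22], the price is exactly $G$. If the horizon is known and the variances grow by at most a factor $\theta$, the supremum of the price over instances is exactly $\theta$. In the worst case, nothing improves on planning for the noisiest matrix.

Full proofs are in the Appendix.

### 1.2 Related Work

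Instance-optimal regret in a fixed model goes back to [LR85, GL97]; see [CMP17, WF23] for later treatments. The LP for feedback graphs is due to [BES14]. Our change of measure is the one used in [APC+22], applied at intermediate times. The warm-up and recovery structure of our policy comes from [LS17].

Time-varying feedback graphs are studied in [ACG+17, CHK16, LBS18], with guarantees expressed through graph parameters. LP-based policies exist when edges or available arms are drawn from a fixed distribution [LCWL20, SJES26]. Free additional observations are studied in [DGP18] and by Gur and Momeni [GM22], whose work is closest to ours in motivation. They show that optimal regret rates can be achieved without knowing when the free observations will arrive. Our observations must be bought, and ignorance of the future then has an unbounded cost.

When only one arm needs paid information, our purchasing problem is a form of online search [EFKT01]. The constant $\sqrt{G/2}$, the use of falling prices, and reservation-price rules are familiar from $k$-min search [LPS09] and online inventory management [YHS+20]. Square-root thresholds also appear in semi-streaming set cover [ER16], and our upper bound uses the online primal-dual method [BN09]. To our knowledge, the connection to instance-optimal regret, the law for every side information matrix, and the sharpness of $\sqrt{2G}$ are new.

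## 2 Problem Definition

**Model.** There are $K$ arms with unknown means $\mu\in\mathbb R^K$. We consider only mean vectors with a unique optimal arm. A known *nominal matrix* $\Sigma=(\sigma_{j,i})$ has entries in $(0,\infty]$ and a finite diagonal. A *degradation* of $\Sigma$ is a matrix that is entrywise at least $\Sigma$, has the same diagonal, and is finite wherever $\Sigma$ is.

A *schedule* $\mathcal S$ consists of numbers $0=s_0<s_1<\dots<s_m=1$ and degradations $\Sigma^1,\dots,\Sigma^m$. For horizon $T$, *regime* $k$ comprises the rounds $T^{s_{k-1}}<t\le T^{s_k}$, with round 1 assigned to the first regime. We use this scale because the information needed by round $t$ grows like $\log t$.

Playing arm $j$ in regime $k$ reveals independent samples $X_i\sim\mathcal N(\mu_i,(\sigma^k_{j,i})^2)$ for all $i$ with $\sigma^k_{j,i}<\infty$, and earns $X_j$. The player knows $\Sigma$ and $T$, and is shown $\Sigma^k$ when regime $k$ begins. The end of the current regime and all later matrices are hidden. A policy is *horizon-free* if it does not use $T$. Writing $i_t$ for the arm played, the regret is
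$$R_T(\mu,\mathcal S)=\mathbb E\sum_{t\le T}\Delta_{i_t},\qquad \Delta_i=\mu^*-\mu_i,\qquad \mu^*=\max_i\mu_i .$$

**Technical notation.** Let $i^*$ be the optimal arm and $\Delta_{\min}$ the smallest positive gap. Let $F=\{i\ne i^*:\sigma_{i^*,i}<\infty\}$ be the set of arms observed for free. The following vector and matrix are indexed by the suboptimal arms:
$$u_i=\frac{2\sigma_{i,i}^2}{\Delta_i}\,\mathbb I(i\notin F),\qquad B_{j,i}=\frac{\Delta_i\,\sigma_{i,i}^2}{\Delta_j\,\sigma_{j,i}^2}\,\mathbb I(j\neq i).\tag{1}$$
One unit of regret spent on arm $j$ reveals as much about arm $i\ne j$ as $B_{j,i}$ units spent on $i$ itself. Define $B^k$ in the same way from $\Sigma^k$, so that $0\le B^k\le B$. For $c\ge0$, write $|c|=\sum_jc_j$.

In these units, the LP of [APC+22] has value
$$L=\min\{|c| : c\ge0,\ c+B^\top c\ge u\}.$$
Its constraints for $i^*$ and $F$ disappear, because playing $i^*$ satisfies them at no cost. Replacing $B$ by zero gives the value $U=|u|$. We have $L=0$ exactly when $U=0$, and then regret $o(\log T)$ is achievable on every schedule (Lemma 5.1). Otherwise we define the *gain*
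$$G=U/L\ge1 .$$
All statements about ratios assume $L>0$.

## 3 The Weighted Estimator and Concentration Bounds

We use the inverse-variance estimator of [APC+22]. Let $X_{i,\tau}$ be the observation of arm $i$ in round $\tau$, and let $\lambda_{i,\tau}$ be its inverse variance, which is zero if nothing is observed. Set
$$\zeta_i(t)=\sum_{\tau<t}\lambda_{i,\tau},\qquad \hat\mu_i(t)=\frac1{\zeta_i(t)}\sum_{\tau<t}\lambda_{i,\tau}X_{i,\tau}.$$
The next two bounds are of a standard kind. The second lets us avoid losing a constant factor in the confidence radius.

**Lemma 3.1.** *For every policy, schedule, horizon and arm $i$, and all $w,x>0$:*

*(a)* $\Pr[\exists t:\ \zeta_i(t)\ge w,\ |\hat\mu_i(t)-\mu_i|\ge x]\le2e^{-wx^2/2}$.

*(b) For a finite constant $C(w,x)$ depending only on $w$ and $x$,*
$$\sum_{t\le T}\Pr\Big[\zeta_i(t)\ge w,\ \hat\mu_i(t)+\sqrt{2\log t/\zeta_i(t)}\le\mu_i-x\Big]\le C(w,x).$$

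## 4 Asymptotic Regret: Lower Bounds

**Definition 4.1.** A policy is *consistent* if $R_T(\mu,\mathcal S)=o(T^p)$ for all $\mu$, $\mathcal S$ and $p>0$.

We first identify the benchmark. Given spending vectors $c^1,\dots,c^m\ge0$, the information collected by the end of regime $k$ is
$$z^k=\sum_{l\le k}\big(c^l+(B^l)^\top c^l\big).\tag{2}$$
The LP for a schedule has one deadline per regime:
$$V(\mu,\mathcal S)=\min\Big\{\sum_k|c^k| : z^k\ge s_ku\ \text{ for all }k\Big\}.\tag{3}$$
Note that $L\le V\le U$.

**Theorem 4.1.** *For a consistent policy, let $c^k_j(T)$ be the expected regret from arm $j$ in regime $k$, divided by $\log T$. Every limit point of $c(T)$ is feasible for (3). In particular,*
$$\liminf_{T\to\infty}R_T(\mu,\mathcal S)/\log T\ge V(\mu,\mathcal S).$$

Theorem 5.4(a) shows that, for each schedule, some consistent policy attains this bound. Hence $V$ is the instance-optimal regret constant.

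**Definition 4.2.** The *ratio* of a policy at $(\mu,\Sigma)$ is
$$\sup_{\mathcal S}\ \limsup_{T\to\infty}\frac{R_T(\mu,\mathcal S)}{V(\mu,\mathcal S)\log T}.$$
The *price* $\rho$ is the infimum of this ratio over consistent policies. We use three variants:

- $\rho_{\rm free}$ allows only horizon-free policies.
- $\rho_m$ allows only schedules with at most $m$ changes.
- $\rho^{(\theta)}$ allows only schedules whose variances are at most $\theta$ times the nominal ones.

In the last two cases, consistency is required only on the allowed schedules.

To bound the price from below, we remove the statistics from the problem. A *menu* is a matrix $M$ with $0\le M\le B$. A *scenario* is a finite sequence of menus $\omega=(M^1,\dots,M^m)$. A *cover* of $\omega$ is a sequence $c^1,\dots,c^m\ge0$ with
$$\sum_k\big(c^k+(M^k)^\top c^k\big)\ge u.\tag{4}$$
Its cost is $\sum_k|c^k|$, and $V_0(\omega)$ denotes the least cost of a cover.

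**Lemma 4.2.** *Suppose a consistent policy has ratio at most $r<\infty$. Given any finite set of scenarios, one can assign to each of them a cover of cost at most $rV_0(\omega)$, in such a way that every $c^k$ other than the last depends only on $M^1,\dots,M^k$.*

Thus a randomized bandit policy yields a deterministic online covering strategy. Our main lower bound follows by confronting this strategy with menus built from the LP solution.

**Theorem 4.3.** *For every $(\mu,\Sigma)$:*

*(a)* $\rho_m\ge\sqrt{\dfrac{mG}{2(m+1)}}-\dfrac12$ *for every $m\ge1$. Consequently $\rho\ge\sqrt{G/2}-\frac12$.*

*(b) If $G>1$, then $\rho\ge\rho_1>1$.*

*(c)* $\rho_{\rm free}\ge G$.

For part (a), side information becomes steadily cheaper, but may disappear after any step. The strategy must keep buying as insurance. In the end the nominal matrix arrives, and the insurance turns out to have been unnecessary.

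Some matrices are harder, because the strategy also cannot tell *which* arms will lose their side information.

**Theorem 4.4.**

*(a) For every integer $G\ge2$, there is an instance with $G+1$ arms and gain $G$ for which $\rho\ge\sqrt{2G}-5$.*

*(b) For every $\theta>1$ and $\epsilon>0$, there is an instance for which $\rho^{(\theta)}\ge\theta-\epsilon$.*

## 5 Algorithm and Matching Upper Bounds

### 5.1 Description of the Algorithm and Main Results

Our baseline is UCB with the weighted estimator. It plays each arm once, and then plays an arm maximizing $\hat\mu_i(t)+\sqrt{2\log t/\zeta_i(t)}$. It is horizon-free.

**Lemma 5.1.** *UCB satisfies $\limsup_T R_T(\mu,\mathcal S)/\log T\le U$ for all $\mu$ and $\mathcal S$.*

To do better, the player must buy information before it is needed.

**Purchase rules.** A *rule* maps an estimate $\nu$ of the means and the matrices $\Sigma^1,\dots,\Sigma^k$ seen so far to an advance purchase $c^k\ge0$. Compute (1) and (2) with $\nu$ in place of $\mu$. The cost of the rule is
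$$J(\nu,\mathcal S)=\sum_k|c^k|+\sum_i\max_k\,(s_ku_i-z_i^k)_+ .$$
The second term is the cost of making up each shortfall by playing the arm itself.

> **Algorithm 1.** Input: $T$ and a rule. Set $\ell=\log T$ and $\delta=\ell^{-1/6}$.
>
> **Warm-up.** Play each arm $\lceil\sqrt\ell\,\rceil$ times. Let $\nu$ be the resulting estimate, rounded to the nearest multiples of $\delta$. If $\nu$ has no unique optimal arm, go to Recovery.
>
> **In each later round $t$:**
>
> 1. Go to Recovery if $\|\hat\mu(t)-\nu\|_\infty>3\delta$, or if Cases A and B have been used at least $\ell^2$ times in total.
> 2. If the warm-up has just ended or a regime has just begun, obtain $c^k$ for the current regime. Queue $\lceil c_j^k\ell/\Delta_j(\nu)\rceil$ plays of each $j\ne i^*(\nu)$.
> 3. Apply the first case that holds.
>    - *Case A:* the queue is nonempty. Execute one of its plays.
>    - *Case B:* some $i\ne i^*(\nu)$ has $\zeta_i(t)<2\log t/\Delta_i(\nu)^2$. Play $i$.
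>    - *Case C:* play $i^*(\nu)$.
>
> **Recovery.** Discard all data and run UCB, ignoring side observations, until the horizon.

**Theorem 5.2.** *For every rule, $\mu$ and $\mathcal S$, Algorithm 1 satisfies*
$$\limsup_{T\to\infty}\frac{R_T(\mu,\mathcal S)}{\log T}\le\lim_{\epsilon\downarrow0}\ \sup_{\|\nu-\mu\|_\infty\le\epsilon}J(\nu,\mathcal S).$$

**The threshold rule.** Define the concave potential
$$\Psi(z)=\sum_{i:\,u_i>0}\int_0^{z_i}(1-x/u_i)_+\,dx .$$
Given $g>0$ and $z^0=0$, the threshold rule chooses
$$c^k\in\operatorname*{argmax}_{c\ge0}\ \Big\{\Psi\big(z^{k-1}+c+(B^k)^\top c\big)-g|c|\Big\}.$$
In words, it buys while one unit of regret yields more than $g$ units of information, with each arm weighted by the fraction of its requirement that is still missing.

**Lemma 5.3.** *The threshold rule has $J\le U/(2g)+gV$, with all quantities evaluated at $\nu$.*

**Theorem 5.4.**

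*(a) For each schedule $\mathcal S$, some consistent policy has $R_T(\mu,\mathcal S)/\log T\to V(\mu,\mathcal S)$ for all $\mu$.*

*(b) One consistent policy has ratio at most $\sqrt{2G}$ at every $\mu$.*

*(c) If exactly one arm has $u_i>0$, then $\rho\le\sqrt{G/2}+1$.*

*(d) Every instance has $\rho_{\rm free}\le G$ and $\rho^{(\theta)}\le\theta$.*

Part (c) covers every value of $G$ with three arms. Let the optimal arm 1 observe arm 2, let arm 2 observe arm 3, and allow no other side observations. Then $G=\max\{1,B_{2,3}\}$.

Combining the lower and upper bounds gives our main result.

**Corollary 5.5.** *Every instance satisfies*
$$\sqrt{G/2}-\tfrac12\le\rho\le\min\{G,\sqrt{2G}\},\qquad \rho_{\rm free}=G,$$
*and $\rho=1$ if and only if $G=1$. Neither coefficient of $\sqrt G$ can be improved. Moreover, $\sup_{K,\mu,\Sigma}\rho^{(\theta)}=\theta$.*

### 5.2 Outline of the Regret Analysis

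When the estimates are accurate, Case A pays the first term of $J$, Case B pays the second, and Case C is free. Inaccurate estimates have probability $o(\ell^{-3})$, so early rounds and recovery contribute little. The remaining danger is a long run of Case C on a wrong arm. Such a run requires the optimal arm to be badly underestimated, which Lemma 3.1(b) controls.

For the threshold rule, the potential pays for the advance purchases. Its gradients, divided by $g$, give a dual solution of (3), which pays for the shortfalls.

## Conclusion and Further Directions

The constant-factor guarantee of [APC+22] depends on the side information matrix being fixed. Once the noise can change, the unavoidable loss is of order $\sqrt G$ with a known horizon, and exactly $G$ without one.

We have not identified the exact price of each instance within our factor-two range. By Theorems 4.4(a) and 5.4(c), it is not a function of $G$ alone. Two extensions also remain open. One allows the links of the optimal arm to vanish entirely. The other allows regimes of only $O(\log T)$ rounds, in which the supply of cheap information is limited.

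## References

[ACG+17] N. Alon, N. Cesa-Bianchi, C. Gentile, S. Mannor, Y. Mansour, O. Shamir. Nonstochastic multi-armed bandits with graph-structured feedback. *SIAM J. Comput.*, 2017.

[APC+22] A. Atsidakou, O. Papadigenopoulos, C. Caramanis, S. Sanghavi, S. Shakkottai. Asymptotically-optimal Gaussian bandits with side observations. *ICML*, 2022. arXiv:2505.10698.

[BES14] S. Buccapatnam, A. Eryilmaz, N. Shroff. Stochastic bandits with side observations on networks. *SIGMETRICS*, 2014.

[BN09] N. Buchbinder, J. Naor. The design of competitive online algorithms via a primal-dual approach. *Found. Trends Theor. Comput. Sci.*, 2009.

[CHK16] A. Cohen, T. Hazan, T. Koren. Online learning with feedback graphs without the graphs. *ICML*, 2016.

[CMP17] R. Combes, S. Magureanu, A. Proutiere. Minimal exploration in structured stochastic bandits. *NeurIPS*, 2017.

[DGP18] R. Degenne, E. Garcelon, V. Perchet. Bandits with side observations: bounded vs. logarithmic regret. *UAI*, 2018.

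[EFKT01] R. El-Yaniv, A. Fiat, R. Karp, G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 2001.

[ER16] Y. Emek, A. Rosén. Semi-streaming set cover. *ACM Trans. Algorithms*, 2016.

[GL97] T. Graves, T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 1997.

[GM22] Y. Gur, A. Momeni. Adaptive sequential experiments with unknown information arrival processes. *Manuf. Serv. Oper. Manag.*, 2022.

[LBS18] F. Liu, S. Buccapatnam, N. Shroff. Information directed sampling for stochastic bandits with graph feedback. *AAAI*, 2018.

[LCWL20] S. Li, W. Chen, Z. Wen, K.-S. Leung. Stochastic online learning with probabilistic graph feedback. *AAAI*, 2020.

[LPS09] J. Lorenz, K. Panagiotou, A. Steger. Optimal algorithms for $k$-search with application in option pricing. *Algorithmica*, 2009.

[LR85] T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.

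[LS17] T. Lattimore, C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.

[MS11] S. Mannor, O. Shamir. From bandits to experts: on the value of side-observations. *NeurIPS*, 2011.

[SJES26] A. Soni, P. Ju, A. Eryilmaz, N. Shroff. An LP-based sampling policy for multi-armed bandits with side-observations and stochastic availability. arXiv:2603.26647, 2026.

[Tsy09] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[WF23] A. Wagenmaker, D. Foster. Instance-optimality in interactive decision making: toward a non-asymptotic theory. *COLT*, 2023.

[WGS15] Y. Wu, A. György, C. Szepesvári. Online learning with Gaussian payoffs and side observations. *NeurIPS*, 2015.

[YHS+20] L. Yang, M. Hajiesmaili, R. Sitaraman, A. Wierman, E. Mallada, W. Wong. Online linear optimization with inventory management constraints. *Proc. ACM Meas. Anal. Comput. Syst.*, 2020.

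## A Concentration Bounds: Omitted Proofs

### A.1 Proof of Lemma 3.1

**(a)** Let $W(t)=\zeta_i(t)(\hat\mu_i(t)-\mu_i)$, with $W(t)=0$ when $\zeta_i(t)=0$. Each variance is determined before its sample is drawn. Hence $\exp(\pm xW(t)-x^2\zeta_i(t)/2)$ are nonnegative martingales of mean one. On the event in question, one of them reaches $e^{wx^2/2}$. The maximal inequality for nonnegative martingales gives the bound.

**(b)** Fix $t\ge3$ and let $q=1+1/\log t\le2$. Split the event according to $\zeta_i(t)\in[wq^n,wq^{n+1})$, for $n\ge0$. On the $n$-th piece, the estimation error is at least $x_n=x+\sqrt{2\log t/(wq^{n+1})}$, and
$$\frac{wq^nx_n^2}{2}=\frac{\log t}{q}+x\sqrt{2wq^{n-1}\log t}+\frac{wq^nx^2}{2}\ \ge\ \log t-1+x\sqrt{w\log t}+\frac{nwx^2}{2\log t}.$$
Applying (a) and summing over $n$, the $t$-th probability is at most
$$\frac{2e}{t}\Big(1+\frac{2\log t}{wx^2}\Big)e^{-x\sqrt{w\log t}},$$
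which is summable in $t$. ∎

## B Lower Bounds: Omitted Proofs

### B.1 Proof of Theorem 4.1

Fix a regime $k$, a suboptimal arm $i\notin F$, and $\epsilon>0$. Let $t=\lfloor T^{s_k}\rfloor$. Obtain $\mu'$ from $\mu$ by raising the mean of $i$ to $\mu^*+\epsilon$. Let $P,P'$ be the laws of the first $t$ rounds of the horizon-$T$ game under $\mu,\mu'$. The chain rule gives
$$\mathrm{KL}(P\|P')=\tfrac12(\Delta_i+\epsilon)^2\,\mathbb E_\mu\zeta_i(t+1).$$

Let $Q$ be the event that $i$ is played in more than half of these rounds. The Bretagnolle–Huber inequality [Tsy09] states that $P(Q)+P'(Q^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$. Therefore
$$R_T(\mu,\mathcal S)+R_T(\mu',\mathcal S)\ge\frac t4\min\{\Delta_i,\epsilon\}\,e^{-\mathrm{KL}(P\|P')}.$$
Take logarithms, use consistency, and let $\epsilon\downarrow0$. This yields
$$\liminf_T\ \mathbb E_\mu\zeta_i(t+1)/\log T\ge2s_k/\Delta_i^2 .$$

The optimal arm does not observe $i$. So, by (1), the quantity $\Delta_i\sigma_{i,i}^2\,\mathbb E_\mu\zeta_i(t+1)/\log T$ equals $z_i^k$ evaluated at $c(T)$. Every limit point thus satisfies $z_i^k\ge s_ku_i$. The constraints for $i\in F$ are trivial. The last assertion follows by compactness, since $\sum_k|c^k(T)|=R_T/\log T$. ∎

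### B.2 Proof of Lemma 4.2

Fix a small $\eta>0$. For each scenario $\omega=(M^1,\dots,M^m)$, define a schedule $\mathcal S_\eta(\omega)$ by
$$s_k=k\eta\ \ (k<m),\qquad s_m=1,\qquad B^k=\max\{M^k,\eta B\}\ \text{entrywise}.$$
Keep the row and column of $i^*$ at their nominal values. These choices define degradations of $\Sigma$.

Take an optimal cover of $\omega$ and add $m\eta u$ to its first vector. The result is feasible for (3), so
$$V(\mu,\mathcal S_\eta(\omega))\le V_0(\omega)+m\eta U .$$

The vectors $c(T)$ of Theorem 4.1 are bounded for each of these finitely many schedules. Pass to a common convergent subsequence in $T$. The limits satisfy (4) with $B^k$ in place of $M^k$, and have cost at most $r(V_0(\omega)+m\eta U)$.

Suppose two scenarios share their first $k$ menus and both have length greater than $k$. Their schedules then coincide through regime $k$. So their vectors $c^k(T)$ coincide for every $T$, and hence in the limit.

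Finally, take a common convergent subsequence as $\eta\downarrow0$. The limits are the required covers. ∎

The schedules in this proof have as many regimes as the scenarios have menus, and satisfy $B^k\ge M^k$. The lemma therefore also applies to $\rho_m$, for scenarios of length at most $m+1$, and to $\rho^{(\theta)}$, for menus at least $B/\theta$.

### B.3 Proof of Theorem 4.3

Consider a consistent policy in the relevant class, with ratio $r<\infty$. Theorem 4.1 gives $r\ge1$.

**(a)** We may assume $r<G$.

*Menus with a prescribed price.* Let $c^*$ attain $L$. Scale down the columns of $B$ to obtain $\bar B\le B$ with $(\bar B^\top c^*)_i=(u_i-c_i^*)_+$. The row sums $\beta_j$ of $\bar B$ then satisfy $\sum_jc_j^*\beta_j\le U$.

For $p>0$, let $M(p)$ be $\bar B$ with row $j$ divided by $1+p\beta_j$. This menu has two properties:

- Each of its row sums is at most $1/p$.
- The vector $c_j=(1+p\beta_j)c_j^*$ satisfies $c+M(p)^\top c\ge u$ and costs at most $L+pU$.

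*The scenarios.* Put
$$p_0=\frac1r-\frac1G,\qquad h=\frac{p_0}{m+1},\qquad p_k=(m+1-k)h .$$
Apply Lemma 4.2 to
$$\omega_k=(M(p_1),\dots,M(p_k),0)\quad(1\le k\le m),\qquad \omega_*=(M(p_1),\dots,M(p_m),B).$$
Let $x_l$ be the amount spent under menu $M(p_l)$. It is the same in all scenarios that reach this step.

*The estimate.* Sum the coordinates of (4) for $\omega_k$. The terms $c^l$ contribute the cost of the cover, which is at most $r(L+p_kU)$. The side observations contribute at most $\sum_{l\le k}x_l/p_l$. Therefore
$$\sum_{l\le k}\frac{x_l}{p_l}\ \ge\ U-r(L+p_kU)=rU(p_0-p_k)=rUkh .$$
Add these inequalities over $k=1,\dots,m$. The coefficient of $x_l$ becomes $(m+1-l)/p_l=1/h$. Since $V_0(\omega_*)=L$,
$$rL\ \ge\ \sum_lx_l\ \ge\ rUh^2\,\frac{m(m+1)}2=rUp_0^2\,\frac{m}{2(m+1)} .$$
With $\gamma=\sqrt{mG/(2(m+1))}$, this says that $1/r-1/G\le1/\gamma$. Hence
$$r\ge\frac{\gamma}{1+\gamma/G}\ge\gamma-\frac{\gamma^2}G\ge\gamma-\frac12 .$$
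The bound on $\rho$ follows from $\rho\ge\rho_m$ by letting $m\to\infty$.

**(b)** Let $\beta$ be the largest row sum of $B$, and let $f(\lambda)=V_0((\lambda B))$. For $0\le\lambda'\le\lambda\le1$, lost side information can be replaced by direct plays, so
$$f(\lambda)\le f(\lambda')\le f(\lambda)\big(1+(\lambda-\lambda')\beta\big).$$
Thus $f$ is continuous, with $f(0)=U>L=f(1)$. Choose $\lambda\in(0,1)$ such that $f(\lambda)$ is not a subset sum of the $u_i$.

By LP duality, there is $y\ge0$ with $y+\lambda By\le\mathbf 1$ and $\langle u,y\rangle=f(\lambda)$. Let $P$ be its support, $y_{\min}=\min_{i\in P}y_i$, and $U_P=\sum_{i\in P}u_i$. We have $U_P\ge f(\lambda)$ because $y\le\mathbf 1$, and the choice of $\lambda$ makes this strict. Choose $\lambda'\in(0,\lambda)$ with $f(\lambda')<U_P$.

Apply Lemma 4.2 to the scenarios $(\lambda'B,\lambda B)$ and $(\lambda'B,0)$. Let $c$ be their common first purchase, and let $w=\langle B^\top c,y\rangle$.

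For the first scenario, taking the inner product of (4) with $y$ gives
$$f(\lambda)\le rf(\lambda)-(\lambda-\lambda')w.$$
For the second, summing (4) over $P$ gives $U_P\le rf(\lambda')+w/y_{\min}$. Together,
$$U_P\le rf(\lambda')+\frac{(r-1)f(\lambda)}{(\lambda-\lambda')\,y_{\min}} .$$
This fails for all $r$ in a neighborhood of 1 that does not depend on the policy.

**(c)** Take the schedule with $s_1=\eta$, $\Sigma^1=\Sigma$ and $B^2=\eta B$. Its value is $V=L$. During the first regime, a horizon-free policy acts exactly as on the constant nominal schedule with horizon $\lfloor T^\eta\rfloor$. So any limit point in Theorem 4.1 satisfies $|c^1|\le\eta rL$, as well as $|c^1|+|c^2|\le rL$.

Summing the coordinates of $z^2\ge u$, with $\beta$ as in (b), gives
$$U\le|c^1|+|c^2|+\beta|c^1|+\eta\beta|c^2|\le(1+2\eta\beta)\,rL .$$
Let $\eta\downarrow0$. ∎

### B.4 Proof of Theorem 4.4

Each construction uses finitely many menus and scenarios of bounded length. We apply Lemma 4.2 to all such scenarios. The resulting strategy is deterministic, so we may choose each menu after seeing its earlier purchases.

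**(a)** Let $n=G-1$. Besides the optimal arm, take one *hub* and $n$ *leaves*, all with gap 2. Every arm observes itself with variance 1. The hub also observes every leaf with variance $1/n$, and there are no other side observations.

Then $u=\mathbf 1$, and the hub-to-leaf entries of $B$ equal $n$. The hub's own constraint costs 1 and satisfies all the others. Thus $L=1$ and $U=G$.

*The adversary.* To *offer* a set $E$ of leaves means to present the menu whose hub row is the indicator of $E$. Let $d_i=(1-\xi_i)_+$, where $\xi_i$ is the information that leaf $i$ has received from the hub so far. Write $d(E)=\sum_{i\in E}d_i$.

We maintain a set $E^*$, initially empty, and write $D=d(E^*)$. While the leaves outside $E^*$ have total deficit greater than $D+2$, repeat these steps:

1. Offer a set $E$, disjoint from $E^*$, with $D+2<d(E)\le D+3$. Such a set exists because each $d_i\le1$.
2. If $d(E)>D+1$ after the purchase, replace $E^*$ by $E$.

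Each offer either raises $D$ by more than 1 or lowers the total deficit by more than 1. Also, $D$ never decreases. So there are at most $2n$ offers. The final menu has hub entries 0 on $E^*$ and $n$ on the other leaves. From now on, $E^*$ and $D$ denote their final values.

*The optimal cost.* Spend 1 on the hub at the offer that produced $E^*$, and $1/n$ under the final menu. If $E^*$ is empty, simply spend 1 under the final menu. This shows that $V_0\le1+1/n$.

*The strategy's cost.* During the offers, $\frac12\sum_id_i^2$ falls from $n/2$ to at most $\frac12\sum_id_i\le D+1$. Spending $x$ on the hub while $E$ is offered lowers it by at most $x\,d(E)\le x(D+3)$. The hub spending is therefore at least $(n/2-D-1)/(D+3)$.

In addition, at least $D$ must be spent directly on the leaves of $E^*$. The total is at least
$$(D+3)+\frac{n/2+2}{D+3}-4\ \ge\ \sqrt{2n+8}-4\ \ge\ \sqrt{2G}-4 .$$
Hence $\rho\ge(1-1/G)(\sqrt{2G}-4)\ge\sqrt{2G}-5$.

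**(b)** Fix an integer $m\ge2$. Take a hub and $m^m$ leaves. The only side observations are from the optimal arm to the hub and from the hub to the leaves. Choose the variances so that every leaf has $u_i=\theta$ and every hub-to-leaf entry of $B$ equals $\theta$.

All menus will have hub entries in $\{1,\theta\}$, so they are at least $B/\theta$. Call a leaf *clear* in a menu if its entry is $\theta$.

Let $N_0$ be the set of all leaves. At level $k=1,\dots,m$, split $N_{k-1}$ into $m$ equal parts. For each part, present a menu in which the clear leaves are exactly that part and the leaves outside $N_{k-1}$. Among these $m$ menus, select one with the least hub spending, and let $N_k$ be its part. End with a menu in which no leaf is clear.

Each leaf is clear in at least $m-1$ of the selected menus. Spending $1/(m-1)$ on the hub under each of them shows that $V_0\le m/(m-1)$.

Let $C$ be the strategy's cost. The leaf in $N_m$ is clear only in the selected menus, where the total hub spending is at most $C/m$. Its constraint gives $C+(\theta-1)C/m\ge\theta$. Therefore
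$$\rho^{(\theta)}\ge\frac{(1-1/m)\,\theta}{1+(\theta-1)/m},$$
which tends to $\theta$ as $m\to\infty$. ∎

## C Algorithm and Upper Bounds: Omitted Proofs

### C.1 Proof of Lemma 5.1

Fix $0<\eta<\Delta_{\min}/2$. Call a round $t>K$ *bad* if the index of $i^*$ is at most $\mu^*-\eta$, or if $\hat\mu_{i_t}(t)\ge\mu_{i_t}+\eta$. Let $Y$ be the number of bad rounds.

Then $\mathbb EY=O(1)$. For the first kind, use Lemma 3.1(b). For the second, note that $\zeta_i\ge n/\sigma_{i,i}^2$ at the $(n+1)$-th play of arm $i$, and sum Lemma 3.1(a) over $n$.

If a suboptimal arm $i$ is played in a round $t>K$ that is not bad, then
$$\zeta_i(t)\le\frac{2\log t}{(\Delta_i-2\eta)^2}.\tag{5}$$
So there are at most $2\sigma_{i,i}^2\log t/(\Delta_i-2\eta)^2$ such plays up to round $t$.

If $i\in F$, each play of $i^*$ increases $\zeta_i$ by at least a positive constant depending on the schedule. Then (5) implies that $i^*$ has also been played only $O(\log t)$ times. Counting all plays gives $t\le Y+O(\log t)$, and so $t\le2Y+O(1)$. Arms in $F$ therefore contribute bounded regret.

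Summing over the other arms and letting $\eta\downarrow0$ proves the lemma. ∎

### C.2 Proof of Theorem 5.2

Assume that the right-hand side is finite. Take $T$ large, so that every regime has at least $\ell^3$ rounds. Let $\mathcal E$ be the event that $\|\hat\mu(t)-\mu\|_\infty\le\delta$ in all rounds after the warm-up. Lemma 3.1(a) gives
$$\Pr[\mathcal E^c]\le2\sum_i\exp\big(-\ell^{1/6}/(2\sigma_{i,i}^2)\big)=o(\ell^{-3}).$$
The cap on Cases A and B has the following consequence:

$(\ast)$ In any round $t\ge\ell^3$ before recovery, arm $i^*(\nu)$ has been played at least $t/2$ times.

**Regret on $\mathcal E$.** Here $\|\nu-\mu\|_\infty\le2\delta$. Thus $i^*(\nu)=i^*$, and the test on $\|\hat\mu(t)-\nu\|_\infty$ never triggers recovery. In this part, $u$ and $z^k$ are computed from $\nu$.

Since $J(\nu,\mathcal S)=O(1)$, each regime queues $O(\ell)$ plays. These are completed within that regime.

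Suppose Case B plays an arm $i\notin F$ in regime $k$, after $n$ earlier Case B plays of that arm. The queue is empty, so
$$\ell z_i^k+n\Delta_i(\nu)\ \le\ \Delta_i(\nu)\,\sigma_{i,i}^2\,\zeta_i(t)\ <\ \ell s_ku_i .$$
Hence Case B plays $i$ at most $1+\ell\max_k(s_ku_i-z_i^k)_+/\Delta_i(\nu)$ times.

Case B never plays an arm $i\in F$. For $t<\ell^3$, the warm-up gives $\zeta_i(t)=\Omega(\sqrt\ell)$, while the threshold is $O(\log\ell)$. For $t\ge\ell^3$, property $(\ast)$ gives $\zeta_i(t)=\Omega(t)$.

Cases A and B are thus used $O(\ell)$ times, and recovery never occurs. Since $\Delta_i(\mu)=(1+O(\delta))\Delta_i(\nu)$, the regret on $\mathcal E$ is at most
$$(1+O(\delta))\,\ell\,J(\nu,\mathcal S)+O(\sqrt\ell).$$

**Early rounds and recovery on $\mathcal E^c$.** The rounds before $\ell^3$, together with Cases A and B, contribute $O(\ell^3)\Pr[\mathcal E^c]=o(1)$.

Recovery starts with probability at most $\Pr[\mathcal E^c]$. Given the history at its start, its expected regret is $O(\ell)$, by Lemma 5.1 for the matrix with no side observations. So it also contributes $o(1)$.

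**Late exploitation of a wrong arm.** Suppose Case C plays $j=i^*(\nu)\ne i^*$ in a round $t\ge\ell^3$. Neither Case B nor the recovery test applied, so
$$\hat\mu_{i^*}(t)+\sqrt{\frac{2\log t}{\zeta_{i^*}(t)}}\ \le\ \nu_{i^*}+3\delta+\Delta_{i^*}(\nu)=\nu_j+3\delta\ \le\ \hat\mu_j(t)+6\delta .$$
Once $6\delta\le\Delta_{\min}/4$, there are two possibilities:

- $\hat\mu_j(t)\ge\mu_j+\Delta_{\min}/2$. By $(\ast)$, Lemma 3.1(a) and a union bound over $j$, this has probability $e^{-\Omega(t)}$.
- The left-hand side is at most $\mu^*-\Delta_{\min}/4$. By Lemma 3.1(b), these probabilities have a sum bounded independently of $T$.

Such rounds contribute $O(1)$ regret. Adding the three parts proves the theorem. ∎

### C.3 Proof of Lemma 5.3

The maximum defining $c^k$ exists because $\Psi$ is continuous and $0\le\Psi\le U/2$. Comparing $c^k$ with zero gives $g|c^k|\le\Psi(z^k)-\Psi(z^{k-1})$. Hence
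$$\sum_k|c^k|\le\frac U{2g}.$$

Let $y^k=\nabla\Psi(z^k)$. Thus $y_i^k=(1-z_i^k/u_i)_+$ if $u_i>0$, and $y_i^k=0$ otherwise. These vectors are nonincreasing in $k$. The optimality of $c^k$ gives
$$y^k+B^ky^k\le g\mathbf 1.\tag{6}$$
For every $i$ and $k$, using $s_k\le1$ and monotonicity,
$$(s_ku_i-z_i^k)_+\le s_ku_iy_i^k\le u_i\sum_{l=1}^m(s_l-s_{l-1})\,y_i^l .$$
So the second term of $J$ is at most $H=\sum_l(s_l-s_{l-1})\langle u,y^l\rangle$.

Let $\bar c$ be optimal for (3), with information vectors $\bar z^k$. Put $\bar z^0=0$ and $y^{m+1}=0$. By (6) and summation by parts,
$$gV\ge\sum_k\langle\bar z^k-\bar z^{k-1},y^k\rangle=\sum_k\langle\bar z^k,y^k-y^{k+1}\rangle\ge\sum_ks_k\langle u,y^k-y^{k+1}\rangle=H .$$
Adding the two bounds proves the lemma. ∎

### C.4 Proof of Theorem 5.4

The quantities $V$, $L$ and $U$ are continuous at $\mu$. Indeed, when the programs are written in numbers of plays, moving from $\mu$ to a nearby $\nu$ only multiplies costs and right-hand sides by factors tending to one.

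Each rule below buys nothing when $L(\nu)=0$, and its cost is locally bounded in $\nu$ on every schedule. By Theorem 5.2, the resulting policies have regret $O(\log T)$ and are consistent. It remains to bound $J$.

**(a)** As long as the announced matrices agree with those of $\mathcal S$, buy an optimal solution of (3) for $(\nu,\mathcal S)$. Otherwise buy nothing. Then $J\le2U$ on every schedule and $J=V$ on $\mathcal S$. Theorem 4.1 gives the matching lower bound.

**(b)** Use the threshold rule with $g=\sqrt{G(\nu)/2}$. Then $U/(2g)=gL\le gV$. Lemma 5.3 gives $J\le2gV=\sqrt{2G}\,V$.

**(c)** The hypothesis holds for all $\nu$ near $\mu$. For estimates at which it fails, buy nothing. Let $i$ be the arm with $u_i=U$. In regime $k$, the cheapest way to buy its whole requirement costs
$$p_k=U/\max\{1,\max_jB^k_{j,i}\}\in[L,U].$$
Let $q_k=\min_{l\le k}p_l$ and $\tau=\sqrt{2UL}$. Using a cheapest arm, raise $z_i^k/U$ to
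$$x_k=\big(1-(q_k-L)/\tau\big)_+ .$$

A purchase occurs only when $p_k=q_k=L+\tau(1-x_k)$. So the advance purchases cost at most
$$\int_0^1\big(L+\tau(1-x)\big)\,dx=L+\tau/2 .$$

Any solution of (3) buys a fraction at least $s_k$ at prices at least $q_k$, and buys everything at prices at least $L$. Thus $V\ge L+s_k(q_k-L)$ for every $k$. The shortfall therefore costs
$$U\max_k(s_k-x_k)_+\le U\max_ks_k(1-x_k)\le\frac U\tau\,(V-L).$$
Since $U/\tau=\tau/(2L)=\sqrt{G/2}$, we obtain $J\le L+\sqrt{G/2}\,V\le(1+\sqrt{G/2})\,V$.

**(d)** The bound on $\rho_{\rm free}$ follows from Lemma 5.1 and $V\ge L$.

For $\rho^{(\theta)}$, buy $\theta$ times an optimal solution of the nominal LP in the first regime, and nothing afterwards. On the allowed schedules $B^1\ge B/\theta$, so $z^1\ge u$. Hence $J=\theta L\le\theta V$. ∎
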